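\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\oR}{\overline{\R}}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\oz}{\bar z}
\newcommand{\ov}{\bar v}
\newcommand{\olm}{\bar\lambda}
\newcommand{\one}{\mathbf 1}
\newcommand{\h}{\hfill$\triangle$\medskip}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
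\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf TOPOLOGICAL GENERALIZED HESSIANS AND TRANSPOSITION INVARIANCE OF STRONG REGULARITY FOR VARIATIONAL INEQUALITIES IN FINITE DIMENSIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The generalized Hessian of a function is generated by local maxima of smooth functions on its subdifferential graph. In general it does not characterize strong metric regularity, and its sum rule is not an equality. We address both limitations by retaining more topological information. First we admit mountain passes along with local maxima. We prove that a closed-graph mapping from $\R^n$ to $\R^m$ is strongly metrically regular around a point if and only if the resulting coderivative has trivial kernel and the graph has finite $m$-dimensional measure near this point. For a prox-regular and subdifferentially continuous function $\ph$ on $\R^n$, the corresponding Hessian lies in the strict graphical derivative of $\partial\ph$. It follows that, for such $\ph$ and any square matrix $A$, strong metric regularity of $A+\partial\ph$ and its modulus are unchanged when $A$ is transposed. This covers variational inequalities over all closed convex subsets of $\R^n$. Second, for convex piecewise linear-quadratic functions we attach integer weights to the Hessian by means of the Euler characteristic. The weighted Hessian satisfies exact sum and affine chain rules with no qualification condition. Explicit calculations are given for convex piecewise linear functions.}

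\section{Introduction}

Much of variational analysis rests on a nonsmooth version of the adjoint derivative. The {\em coderivative} of a set-valued mapping has trivial kernel exactly when the mapping is metrically regular, and the coderivative of the subgradient mapping $\partial\ph$ is the {\em second-order subdifferential}, or generalized Hessian, $\partial^2\ph$ of Mordukhovich; see \cite{m06,rw}. For convex piecewise linear functions this Hessian was calculated through the initial data by Mordukhovich and Sarabi \cite{ms}. Under an affine independence condition they also obtained an exact second-order sum rule with two nonsmooth summands. Their paper is our starting point.

Three familiar properties of the classical Hessian are lost in general. {\bf(i)} Nonsingularity of $\partial^2\ph$ does not make solutions locally unique, so it does not characterize {\em strong regularity} in the sense of Robinson \cite{r80}; see \cite{kk}. It does so for variational inequalities over polyhedra \cite{dr} and over ${\cal C}^2$-cone reducible sets \cite{masun}; see \cite{go,om} for recent work on related questions. The available criterion for general prox-regular functions is primal. It uses the {\em strict graphical derivative} $D_*\partial\ph$ and goes back to Kummer \cite{k91}; see \cite{br}. {\bf(ii)} The Hessian is no longer {\em symmetric}, since derivatives and coderivatives of $\partial\ph$ differ. An inclusion for the ordinary graphical derivative was found in \cite{rz}, and Benko and Rockafellar \cite[Section~2]{br} asked how the strict derivative is related to the coderivative. {\bf(iii)} The {\em sum rule} may be a strict inclusion, even for ${\cal C}^1$-smooth convex piecewise linear-quadratic functions on the line. Exact rules such as those in \cite{mr,ms} need special structure and qualification conditions.

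Our approach to all three issues is the same. A prenormal to a set at $z$ is the gradient of a smooth function $h$ for which the part of the set where $h>h(z)$ is locally {\em empty}. We ask in addition whether this part is {\em disconnected}, which leads to a larger coderivative $D_1^*$ and Hessian $\partial_1^2\ph$. For polyhedral graphs we also record its {\em Euler characteristic}.

The {\em main results} are a dual criterion for strong regularity and a symmetry that follows from it. Theorem~\ref{crit} says that a mapping $F\colon\R^n\rightrightarrows\R^m$ with locally closed graph is strongly regular if and only if $D_1^*F$ has trivial kernel and the graph has locally finite $m$-dimensional measure. For prox-regular and subdifferentially continuous functions the measure condition is automatic, and $\partial^2\ph\subset\partial^2_1\ph\subset D_*\partial\ph$. For these functions we deduce in Theorem~\ref{transp} that, at a given point of $\gph\partial\ph$,
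\begin{equation}\label{main}
A+\partial\ph\ \text{ is strongly regular}\iff A^*+\partial\ph\ \text{ is strongly regular},
\end{equation}
with equal moduli, where $A^*$ is the transpose of $A$. For the indicator function of the orthant, (\ref{main}) is the fact that the transpose of a $P$-matrix is a $P$-matrix. For polyhedra it follows from Robinson's determinant test \cite{r92}. For general convex functions, signs of determinants do not decide uniqueness (Example~\ref{three}), and we have not found (\ref{main}) in the literature.

For convex piecewise linear-quadratic functions we then prove that the Hessian with Euler weights obeys {\em exact} sum and affine chain rules without any qualification condition (Theorem~\ref{calc}). Generically it equals the strict derivative counted with signs (Theorem~\ref{chords}). These equalities concern the weights. We do not prove a sum rule for the sets $\partial_1^2\ph$ with two nonsmooth summands.

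The topological ideas that we use have earlier sources. Passes are defined in the spirit of Hofer \cite{ho}, and Katriel \cite{ka} used mountain passes to make local homeomorphisms global. Up to sign, our enlarged normal cone is the degree-one truncation \cite{kms} of the Kashiwara--Schapira microsupport \cite{ks} of a constant sheaf, and Claim~2 in the proof of Theorem~\ref{crit} is an elementary variant of their deformation lemma. Microsupports were applied to subdifferentials by Vichery \cite{vi} and to the Lipschitz property of continuous single-valued maps by Jubin \cite{ju}. The weights are a form of the index function of convex geometry \cite{sc} and of the Fourier--Sato transform \cite{ks}, and the additivity of polarity is classical \cite{ba}. No sheaf theory is needed below.

Section~2 collects the tools that we use. Section~3 introduces pass normals, and Section~4 proves the criterion for strong regularity. Section~5 establishes (\ref{main}) together with a global version and an application to KKT systems. Section~6 treats the weighted Hessian. Section~7 calculates $\partial^2_1\ph$ for convex piecewise linear functions and gives examples.

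Throughout, $\B_r(x)$ is the closed Euclidean ball, $\oR:=(-\infty,\infty]$, $C^\circ$ is the polar of a cone $C$, and $\Limsup$ is the outer limit of sets. We write $\delta(\cdot;C)$ for the indicator function of $C$, $\one_C$ for its characteristic function with values $0$ and $1$, and ${\cal H}^m$ for Hausdorff measure.

\section{Basic Constructions of Variational Analysis}

Let $\Omega\subset\R^d$. The {\em prenormal cone} $\widehat N(z;\Omega)$ is the polar of the tangent cone $T(z;\Omega)$. By \cite[Theorem~6.11]{rw} it consists of the gradients $\nabla h(z)$ of ${\cal C}^1$ functions $h$ having a local maximum on $\Omega$ at $z$. The {\em normal cone} $N(\oz;\Omega)$ is the outer limit of $\widehat N(z;\Omega)$ as $z\to\oz$ in $\Omega$.

Given $F\colon\R^n\rightrightarrows\R^m$ and $\oz=(\ox,\oy)\in\gph F$, the {\em coderivative} is
\[
D^*F(\ox,\oy)(u):=\big\{w\in\R^n\big|\;(w,-u)\in N(\oz;\gph F)\big\}.
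\]
The {\em graphical derivative} $DF(\ox,\oy)$ has graph $T(\oz;\gph F)$. The graph of the {\em strict graphical derivative} $D_*F(\ox,\oy)$ consists of all limits of $(z_k'-z_k)/t_k$ with $z_k,z_k'\to\oz$ in $\gph F$ and $t_k\downarrow0$. For a lower semicontinuous (l.s.c.) function $\ph\colon\R^n\to\oR$ with limiting subdifferential $\partial\ph$, put $\partial^2\ph(\ox,\ov):=D^*\partial\ph(\ox,\ov)$.

The mapping $F$ is {\em metrically regular} around $\oz$ if for some $\kappa>0$
\begin{equation}\label{mreg}
\dist\big(x;F^{-1}(y)\big)\le\kappa\dist\big(y;F(x)\big)\quad\text{for all }(x,y)\text{ near }\oz.
\end{equation}
The infimum of such $\kappa$ is the {\em modulus} $\reg F(\oz)$. If $\gph F$ is locally closed, the Mordukhovich criterion \cite[Theorems~9.40 and 9.43]{rw} says that metric regularity holds exactly when $0\in D^*F(\ox,\oy)(u)$ forces $u=0$, and that
\begin{equation}\label{mord}
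\reg F(\oz)=\sup\big\{\|u\|\;\big|\;w\in D^*F(\ox,\oy)(u),\ \|w\|\le1\big\}.
\end{equation}
We call $F$ {\em strongly regular} around $\oz$ if, for some neighborhood $U$ of $\ox$, the mapping $y\mapsto F^{-1}(y)\cap U$ is single-valued and Lipschitz continuous on a neighborhood of $\oy$. Its Lipschitz modulus at $\oy$ is then $\reg F(\oz)$.

We say that $\ph$ is {\em continuously prox-regular} at $\ox$ for $\ov\in\partial\ph(\ox)$ if it is prox-regular and subdifferentially continuous there \cite[Definitions~13.27 and 13.28]{rw}. Proper l.s.c.\ convex functions and strongly amenable functions have this property. We use only one consequence of it, obtained from \cite[Proposition~13.37]{rw} after localizing and tilting $\ph$. There are $\tau>0$ and a function $e$ with Lipschitz gradient around $\bar p:=\ox+\tau\ov$ such that
\begin{equation}\label{minty}
\sigma(p):=\big(p-\tau\nabla e(p),\nabla e(p)\big)
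\end{equation}
is a homeomorphism of a neighborhood of $\bar p$ onto a neighborhood of $\sigma(\bar p)=(\ox,\ov)$ in $\gph\partial\ph$. For convex $\ph$ this holds globally, with $\tau=1$ and with $e$ the Moreau envelope of $\ph$.

\section{Pass Normals via Smooth Test Functions}

We enlarge the prenormal cone by admitting one more type of critical point.

\begin{Definition}{\bf(passes and pass normals).}\label{pass} Let $z\in\Omega\subset\R^d$, let $h$ be ${\cal C}^1$-smooth around $z$, and put $\Omega^+:=\{z'\in\Omega|\;h(z')>h(z)\}$. We call $z$ a {\sc pass} of $h$ on $\Omega$ if, for some neighborhood $U$ of $z$, the set $U\cap\Omega^+$ is the union of two disjoint relatively open sets whose closures both contain $z$. Let $\widehat N_1(z;\Omega)$ be the cone of the gradients $\nabla h(z)$ of all $h$ for which $z$ is a local maximizer or a pass on $\Omega$, and define
\[
N_1(\oz;\Omega):=\Limsup_{z\to\oz,\ z\in\Omega}\widehat N_1(z;\Omega).
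\]
Replacing $N$ by $N_1$ in the definitions of $D^*F$ and $\partial^2\ph$ gives $D_1^*F$ and $\partial_1^2\ph$.
\end{Definition}

Clearly $N\subset N_1$. The definition is invariant under ${\cal C}^1$ diffeomorphisms. Using the diffeomorphism $(x,y)\mapsto(x,y+f(x))$, we get for every ${\cal C}^1$ mapping $f$ that
\begin{equation}\label{ssum}
D_1^*(f+F)\big(\ox,f(\ox)+\oy\big)(u)=\nabla f(\ox)^*u+D_1^*F(\ox,\oy)(u).
\end{equation}
The next lemma is our means of showing that a vector lies outside $N_1$.

\begin{Lemma}{\bf(excluding pass normals by smooth approximation).}\label{smooth} Let $\sigma$ be a Lipschitz continuous homeomorphism of an open neighborhood $O$ of $\bar p\in\R^k$ onto a relatively open subset of $\Omega$. Suppose that $\la\xi,\sigma(\cdot)\ra$ is the uniform limit on $O$ of ${\cal C}^1$ functions $g_j$ with $\|\nabla g_j\|\ge\gamma>0$ on $O$. Then $\xi\notin N_1(\sigma(\bar p);\Omega)$.
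\end{Lemma}
{\bf Proof.} After mollifying and slightly decreasing $O$ and $\gamma$, we may assume that the $g_j$ are ${\cal C}^\infty$. Put $\ve_j:=\sup_O|g_j-\la\xi,\sigma\ra|\to0$, and let $L>0$ be a Lipschitz constant of $\sigma$. Take $p\in O$, $z:=\sigma(p)$, and a ${\cal C}^1$ function $h$ with $h(z)=0$ and $\|\nabla h(z)-\xi\|<\gamma/(2L)$. It suffices to show that $z$ is neither a local maximizer nor a pass of $h$ on $\Omega$.

Let $U$ be any neighborhood of $z$ and let $g:=h\circ\sigma$. Choose $\rho>0$ so that $\B_{2\rho}(p)\subset O\cap\sigma^{-1}(U)$ and $g-\la\xi,\sigma\ra$ has Lipschitz constant $\gamma/2$ on this ball. The flow $\phi_j^s$ of the unit field $\nabla g_j/\|\nabla g_j\|$ is defined on $\B_\rho(p)$ for $0\le s\le\rho$, and it increases $g_j$ at rate at least $\gamma$. Hence
\begin{equation}\label{flow}
g\big(\phi_j^s(q)\big)\ge g(q)+\gamma s/2-2\ve_j\quad\text{for }q\in\B_\rho(p),\ 0\le s\le\rho.
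\end{equation}
Taking $q=p$, $s=\rho$, and $j$ large shows that $U\cap\Omega^+\ne\emptyset$. Thus $z$ is not a local maximizer.

Next choose $r\in(0,\rho]$ with $|g|<\gamma\rho/4$ on $\B_r(p)$. Let $q,q'\in\B_r(p)$ satisfy $g(q),g(q')>0$, and take $j$ with $2\ve_j<\min\{g(q),g(q')\}$. By (\ref{flow}), $g$ is positive on the trajectories of $q$ and $q'$ up to time $\rho$. It is also positive on the curve $\phi_j^\rho([q,q'])$ joining their endpoints. So all points of $\Omega^+$ sufficiently close to $z$ lie in one component of $U\cap\Omega^+$, and $z$ is not a pass. \h

\section{Coderivative Criterion for Strong Regularity}

Absence of local extrema gives existence of solutions. We now show that absence of passes gives their uniqueness.

\begin{Theorem}{\bf(dual characterization of strong regularity).}\label{crit} Let the graph $G$ of $F\colon\R^n\rightrightarrows\R^m$ be locally closed around $\oz=(\ox,\oy)\in G$. Then $F$ is strongly regular around $\oz$ if and only if some neighborhood of $\oz$ in $G$ has finite ${\cal H}^m$-measure and
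\begin{equation}\label{ker}
0\in D_1^*F(\ox,\oy)(u)\Longrightarrow u=0.
\end{equation}
In this case
\begin{equation}\label{mod}
\reg F(\oz)=\sup\big\{\|u\|\;\big|\;w\in D_1^*F(\ox,\oy)(u),\ \|w\|\le1\big\}.
\end{equation}
\end{Theorem}
{\bf Proof.} Suppose that $F^{-1}$ has a single-valued localization $s$ with Lipschitz constant $\kappa$ near $\oy$. Then $\sigma(y):=(s(y),y)$ parameterizes $G$ near $\oz$, which gives the measure condition. If $\|u\|>\kappa\|w\|$, the mollifications of $\la w,s(y)\ra-\la u,y\ra$ have gradients of norm at least $\|u\|-\kappa\|w\|$. Lemma~\ref{smooth} then shows that $w\notin D_1^*F(\ox,\oy)(u)$. This proves (\ref{ker}) and the inequality ``$\ge$'' in (\ref{mod}). The opposite inequality follows from (\ref{mord}).

Conversely, assume the two conditions. Since $N\subset N_1$, the mapping $F$ is metrically regular around $\oz$. By (\ref{ker}) and compactness of the unit sphere, we can choose $\kappa>0$ and $r\in(0,1)$ with $2r\kappa<1$ such that the following hold for $Q:=\B_{2r}(\ox)\times\B_{2r}(\oy)$. The set $X:=G\cap Q$ is compact with ${\cal H}^m(X)<\infty$, estimate (\ref{mreg}) is valid on $Q$, and
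\begin{equation}\label{unif}
\|u\|\le\kappa\|w\|\quad\text{whenever }(w,u)\in\widehat N_1(z;G),\ z\in X.
\end{equation}
By Eilenberg's inequality \cite[2.10.25]{fe}, the fiber $Z(y):=X\cap(\R^n\times\{y\})$ is finite for almost all $y\in\R^m$. Let $W$ be the component of $\oz$ in the compact set $X':=G\cap(\B_r(\ox)\times\B_{r^2/3}(\oy))$.\medskip

{\bf Claim~1:} {\em $W$ is a neighborhood of $\oz$ in $G$.}\\[1ex]
Fix $y_0\in\B_{r^2/3}(\oy)$ with $Z(y_0)$ finite, and let $(x,y)\in X'$ with $\|x-\ox\|\le r/2$. Divide the segment $[y,y_0]$ into equal parts. Applying (\ref{mreg}) successively, starting from $(x,y)$, we get points $(x^i,y^i)\in G$ over the division points with $\|x^{i+1}-x^i\|\le\kappa\|y^{i+1}-y^i\|$. They lie in $X'$ because $\kappa\|y-y_0\|<r/3$. Refining the division and using the Arzel\`a--Ascoli theorem gives a path in $X'$ from $(x,y)$ to $Z(y_0)$. Thus finitely many components of $X'$ cover a neighborhood of $\oz$ in $G$. Components are closed and disjoint, so the claim follows.\medskip

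{\bf Claim~2:} {\em If $Z:=Z(y_0)$ is finite, then it has at most one point in $W$.}\\[1ex]
Suppose that $a,b\in Z\cap W$ are distinct. Define
\[
g(x,y):=\|y-y_0\|+\dist^2\big(x;\B_r(\ox)\big),\qquad X_t:=\{z\in X|\;g(z)<t\}.
\]
Then $g(a)=g(b)=0$, $W\subset X_{r^2}$, and $X_{r^2}$ lies in the interior of $Q$. The second term of $g$ is ${\cal C}^1$, with gradient of norm at most $2r$ on $Q$. We record two facts about a point $z\in X_{r^2}$.

{\bf(a)} {\em If $z\notin Z$, then $z$ is neither a local minimizer of $g$ nor a pass of $-g$ on $G$.} Indeed, $-g$ is ${\cal C}^1$ around $z$, and its gradient $(w,u)$ has $\|u\|=1>2r\kappa\ge\kappa\|w\|$. Now apply (\ref{unif}).

{\bf(b)} {\em If $z=(x_0,y_0)\in Z$, then $z$ is a local minimizer of $g$ on $G$.} Indeed, $x_0$ is isolated in $F^{-1}(y_0)$. So (\ref{mreg}) gives $\|x-x_0\|\le\kappa\|y-y_0\|$ for $(x,y)\in G$ near $z$, whence $g(x,y)\ge g(z)+(1-2r\kappa)\|y-y_0\|$.

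Call $(t,P,P')$ a {\em splitting} if $0<t\le r^2$ and $X_t$ is the union of disjoint relatively open sets $P\ni a$ and $P'\ni b$. Suppose that $0\le t<r^2$ and that $\{z\in X|\;g(z)\le t\}$ is the union of disjoint compact sets $E\ni a$ and $E'\ni b$. By compactness, disjoint open neighborhoods of $E$ and $E'$ cover $X_{t'}$ for some $t'\in(t,r^2]$. This gives a splitting at level $t'$ whose parts contain $E$ and $E'$, respectively.

The observation applies at $t=0$ since $Z$ is finite, so splittings exist. Order them by level and by inclusion of both parts. Taking unions gives an upper bound for every chain, and Zorn's lemma provides a maximal splitting $(t,P,P')$.

Assume that $t<r^2$. A point $z\in\cl P\cap\cl P'$ would satisfy $g(z)=t$. It would be a pass of $-g$ and not a local minimizer of $g$, which is impossible by (a) and (b). Hence $\cl P$ and $\cl P'$ are disjoint. Every other point of $X$ with $g\le t$ is a local minimizer of $g$, so it belongs to the finite set $Z$ by (a). Add these points to $\cl P$ and apply the observation. We obtain a larger splitting, a contradiction. Thus $t=r^2$. But then $P$ and $P'$ disconnect $W$, and this proves the claim.\medskip

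By Claim~1 there is an open neighborhood $U\times V$ of $\oz$ with $G\cap(U\times V)\subset W$. If some $y\in V$ had two preimages in $U$, then by (\ref{mreg}) so would all points near $y$. This contradicts Claim~2, since almost all fibers are finite. Hence $F^{-1}(y)\cap U$ has at most one element for $y\in V$. By (\ref{mreg}) it is nonempty and Lipschitz continuous in $y$ near $\oy$. \h

The measure condition cannot be dropped, as a linear surjection from $\R^2$ onto $\R$ shows. It is automatic when the graph is locally a Lipschitz image of a ball in $\R^m$. Here is a first consequence.

\begin{Corollary}{\bf(scalarized inverse function theorem).} Let $F\colon\R^n\to\R^n$ be Lipschitz continuous around $\ox$. Suppose that for every $u\ne0$ the function $\la u,F(\cdot)\ra$ is, on some neighborhood of $\ox$, a uniform limit of ${\cal C}^1$ functions whose gradients are uniformly bounded away from zero. Then $F$ has a Lipschitz continuous local inverse around $F(\ox)$.
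\end{Corollary}
{\bf Proof.} Lemma~\ref{smooth} with $\sigma(x)=(x,F(x))$ and $\xi=(0,-u)$ yields (\ref{ker}). \h

Taking mollifications recovers Clarke's theorem \cite{cl}. In Warga's approach \cite{wa} one approximates the mapping $F$ itself. Here the approximations of $\la u,F\ra$ need not depend linearly on $u$, and this freedom is what the next section uses.

\section{Symmetry of Generalized Hessians and Transposition}

A directional derivative is approximated by difference quotients of the function, and the gradient of such a quotient is a difference quotient of the gradient. This gives the following substitute for the symmetry of second derivatives.

\begin{Theorem}{\bf(pass normals and strict derivatives).}\label{incl} If $\ph\colon\R^n\to\oR$ is continuously prox-regular at $\ox$ for $\ov$, then
\[
\partial^2\ph(\ox,\ov)(u)\subset\partial_1^2\ph(\ox,\ov)(u)\subset D_*\partial\ph(\ox,\ov)(u)\quad\text{for all }u\in\R^n.
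\]
\end{Theorem}
{\bf Proof.} Only the second inclusion needs proof. Let $w\notin D_*\partial\ph(\ox,\ov)(u)$. Take $\sigma$ from (\ref{minty}), and put $\xi:=(w,-u)$ and $d:=u+\tau w$. Then $\la\xi,\sigma(p)\ra=\la w,p\ra-\la d,\nabla e(p)\ra$. Near $\bar p$ this function is the uniform limit, as $t\downarrow0$, of the ${\cal C}^1$ functions
\[
g_t(p):=\la w,p\ra-\frac{e(p+td)-e(p)}t.
\]
Direct calculation gives
\begin{equation}\label{secant}
\frac{\sigma(p+td)-\sigma(p)}t=\big(u+\tau\nabla g_t(p),\;w-\nabla g_t(p)\big).
\end{equation}
If $\nabla g_{t_k}(p_k)\to0$ for some $p_k\to\bar p$ and $t_k\downarrow0$, then (\ref{secant}) contradicts the choice of $w$. So $\|\nabla g_t(p)\|$ is bounded away from zero for $p$ near $\bar p$ and small $t$. Lemma~\ref{smooth} shows that $w\notin\partial_1^2\ph(\ox,\ov)(u)$. \h

The inclusion between the two outer sets uses only the stability of local maxima under uniform approximation, and we claim no novelty for it. The middle set is the one needed for our main theorem.

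\begin{Theorem}{\bf(second-order criterion and invariance under transposition).}\label{transp} Let $\ph\colon\R^n\to\oR$ be continuously prox-regular at $\ox$ for $\ov$. Let $f\colon\R^n\to\R^n$ be ${\cal C}^1$-smooth around $\ox$, and put $A:=\nabla f(\ox)$. The following are equivalent:

{\bf(i)} $f+\partial\ph$ is strongly regular around $(\ox,f(\ox)+\ov)$.

{\bf(ii)} $0\in A^*u+\partial_1^2\ph(\ox,\ov)(u)$ holds only for $u=0$.

{\bf(iii)} $0\in Au+\partial_1^2\ph(\ox,\ov)(u)$ holds only for $u=0$.

{\bf(iv)} $A^*+\partial\ph$ is strongly regular around $(\ox,A^*\ox+\ov)$.\\
When they hold, the moduli in {\rm(i)} and {\rm(iv)} are equal.
\end{Theorem}
{\bf Proof.} By (\ref{minty}), the graphs in (i) and (iv) are locally closed and have locally finite ${\cal H}^n$-measure. Theorem~\ref{crit} and (\ref{ssum}) give (i)$\Leftrightarrow$(ii) and (iii)$\Leftrightarrow$(iv).

Assume (i), and let $\kappa$ exceed its modulus. Then $\|x'-x\|\le\kappa\|f(x')+v'-f(x)-v\|$ for all $(x,v),(x',v')\in\gph\partial\ph$ near $(\ox,\ov)$. Passing to limits of difference quotients yields
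\[
\|u\|\le\kappa\|Au+w\|\quad\text{whenever }w\in D_*\partial\ph(\ox,\ov)(u).
\]
By Theorem~\ref{incl} this holds for all $w\in\partial_1^2\ph(\ox,\ov)(u)$. Hence (iii) and (iv) hold, and by (\ref{mod}) the modulus in (iv) is at most $\kappa$. The same argument, started from (iv), gives (ii) and the opposite inequality between the moduli. \h

The global version below involves no generalized derivatives of second order. With $\ph=\delta(\cdot;C)$ it applies to linear variational inequalities over any nonempty closed convex set $C\subset\R^n$, and so to linear complementarity problems over any closed convex cone.

\begin{Corollary}{\bf(global transposition principle).}\label{global} Let $\ph\colon\R^n\to\oR$ be proper, l.s.c., and convex, let $A$ be an $n\times n$ matrix, and let $\kappa\ge0$. Then $(A+\partial\ph)^{-1}$ is single-valued and $\kappa$-Lipschitz on all of $\R^n$ if and only if $(A^*+\partial\ph)^{-1}$ is.
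\end{Corollary}
{\bf Proof.} Assume the property for $A$. By Theorem~\ref{transp}, $A^*+\partial\ph$ is strongly regular around every point of its graph, with modulus at most $\kappa$. Use (\ref{minty}) with $\tau=1$, and put $\Psi(p):=A^*(p-\nabla e(p))+\nabla e(p)$. This is a local homeomorphism of $\R^n$. Its local inverses are $y\mapsto y+(I-A^*)s(y)$, where $s$ is a localization of $(A^*+\partial\ph)^{-1}$, so their Lipschitz moduli are uniformly bounded. By John's version of Hadamard's theorem \cite{jo}, a local homeomorphism of $\R^n$ with this property is bijective. Thus $(A^*+\partial\ph)^{-1}$ is single-valued on $\R^n$. Its Lipschitz modulus is at most $\kappa$ at every point, so it is $\kappa$-Lipschitz. The converse is symmetric. \h

We next consider composite problems. Let $\theta\colon\R^m\to\oR$ be proper, l.s.c., and convex, with conjugate $\theta^*$. Let $f\colon\R^n\to\R^n$ be ${\cal C}^1$ and $\Phi\colon\R^n\to\R^m$ be ${\cal C}^2$. Define the {\em KKT mapping}
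\[
{\cal K}(x,\lambda):=\big(f(x)+\nabla\Phi(x)^*\lambda,\;-\Phi(x)+\partial\theta^*(\lambda)\big).
\]

\begin{Corollary}{\bf(strong regularity of KKT systems).} In this setting let $0\in{\cal K}(\ox,\olm)$, $B:=\nabla\Phi(\ox)$, and $M:=\nabla f(\ox)+\nabla^2\la\olm,\Phi\ra(\ox)$. Then ${\cal K}$ is strongly regular around $((\ox,\olm),0)$ if and only if
\begin{equation}\label{kkt}
\Big[M^*u+B^*\omega=0,\quad\omega\in\partial_1^2\theta\big(\Phi(\ox),\olm\big)(Bu)\Big]\Longrightarrow(u,\omega)=(0,0).
\end{equation}
\end{Corollary}
{\bf Proof.} By Theorem~\ref{transp} we may linearize the smooth part of ${\cal K}$. Put $G:=\gph\partial\theta-(\Phi(\ox),\olm)$, $Jx:=(Mx,-Bx)$, and $\Lambda(z,\lambda):=(B^*\lambda,z)$. Strong regularity means that the system
\[
y=Jx+\Lambda\zeta,\qquad\zeta\in G,
\]
has, for small $y$, a unique solution $(x,\zeta)$ near zero, which is Lipschitz continuous in $y$. Let $E:=\ker J^*$. With $\eta=(-u,\omega)$, condition (\ref{kkt}) says that no nonzero $\eta\in E$ has $\Lambda^*\eta\in N_1(0;G)$.

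Suppose that $J$ is not injective. Then strong regularity fails and $\dim E>m$. The cone $N(0;G)\subset\R^{2m}$ contains an $m$-dimensional subspace, namely a limit of normal spaces at points of differentiability of (\ref{minty}). Some nonzero $\eta\in E$ is mapped into it by $\Lambda^*$, so (\ref{kkt}) fails too.

Suppose now that $J$ is injective, so that $\dim E=m$. Let $\Pi$ be the orthogonal projection onto $E$. Eliminating $x$, we are left with the strong regularity of the mapping equal to $\Pi\Lambda$ on $G$ and empty elsewhere. Definition~\ref{pass} gives $N_1(0;G\times\{0\})=N_1(0;G)\times E$. By (\ref{ssum}), the coderivative $D_1^*$ of this mapping is $\eta\mapsto\Lambda^*\eta+N_1(0;G)$. It remains to apply Theorem~\ref{crit}. \h

\section{Weighted Hessians and Exact Second-Order Calculus}

A proper convex function is {\em piecewise linear-quadratic} (CPLQ) if its domain is a finite union of convex polyhedra, on each of which it is a polynomial of degree at most two. Its subdifferential graph is a finite union of convex polyhedra \cite[Proposition~12.30]{rw}. Near each of its points, such a union coincides with the translate of its tangent cone.

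On the integer combinations of characteristic functions of closed convex polyhedra there is a unique additive functional $a\mapsto\int a\,d\chi$ with $\int\one_C\,d\chi=1$ for every nonempty $C$; see \cite[Theorem~I.7.4]{ba}. For a finite union $X$ of convex polyhedra, $\chi(X):=\int\one_X\,d\chi$ is the Euler characteristic of its singular homology, by inclusion--exclusion. If $a=\sum n_j\one_{C_j}$ with convex polyhedral cones $C_j$, then
\begin{equation}\label{polar}
a^\circ(\xi):=a(0)-\int_{\la\xi,z\ra=1}a(z)\,d\chi(z)=\sum n_j\one_{C_j^\circ}(\xi).
\end{equation}
Thus $a\mapsto a^\circ$ is a well-defined additive extension of polarity, and $a^{\circ\circ}=a$.

\begin{Definition}{\bf(weighted Hessian).} Let $\ov\in\partial\ph(\ox)$, and suppose that $T:=\gph D\partial\ph(\ox,\ov)$ is a finite union of convex polyhedral cones. The {\sc weighted Hessian} is the integer-valued function
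\[
H\ph(\ox,\ov)(u,w):=(\one_T)^\circ(w,-u)=1-\chi\big(\{(x,v)\in T|\;\la w,x\ra-\la u,v\ra=1\}\big).
\]
\end{Definition}

The weight is $1$ when $(w,-u)$ is a prenormal. For ${\cal C}^2$ functions, $H\ph$ is the characteristic function of the graph of the Hessian. Negative weights are possible, and their cancellation makes the calculus exact; see Example~\ref{cancel}.

\begin{Theorem}{\bf(exact chain and sum rules).}\label{calc} The following hold:

{\bf(i)} Let $\theta\colon\R^m\to\oR$ be CPLQ, let $\Phi\colon\R^n\to\R^m$ be ${\cal C}^2$, and let $\olm\in\partial\theta(\Phi(\ox))$. Put $B:=\nabla\Phi(\ox)$, $S:=\nabla^2\la\olm,\Phi\ra(\ox)$, and $\ov:=B^*\olm$. Assume either that $\Phi$ is affine, or that $\olm$ is the only $\lambda\in\partial\theta(\Phi(\ox))$ with $B^*\lambda=\ov$. Then $H(\theta\circ\Phi)(\ox,\ov)$ is defined, and for all $u,w$
\begin{equation}\label{chain}
H(\theta\circ\Phi)(\ox,\ov)(u,w)=\int_{Su+B^*\omega=w}H\theta\big(\Phi(\ox),\olm\big)(Bu,\omega)\,d\chi(\omega).
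\end{equation}

{\bf(ii)} For any CPLQ functions $\ph_1,\ph_2$ on $\R^n$, any $\ov_i\in\partial\ph_i(\ox)$, and all $u,w$,
\begin{multline}\label{sum}
H(\ph_1+\ph_2)(\ox,\ov_1+\ov_2)(u,w)\\
=\int_{\R^n}H\ph_1(\ox,\ov_1)(u,\omega)\,H\ph_2(\ox,\ov_2)(u,w-\omega)\,d\chi(\omega).
\end{multline}
\end{Theorem}
{\bf Proof.} Put $\ph:=\theta\circ\Phi$. The second subderivatives satisfy
\[
d^2\ph(\ox|\ov)(u)=\la u,Su\ra+d^2\theta\big(\Phi(\ox)|\olm\big)(Bu),
\]
and $d^2\theta(\Phi(\ox)|\olm)$ is CPLQ. For affine $\Phi$ this follows from the formula in \cite[Proposition~13.9]{rw}. In the other case, uniqueness of $\olm$ gives $N(\Phi(\ox);\dom\theta)\cap\ker B^*=\{0\}$, so $\ph$ is fully amenable and \cite[Theorem~13.14]{rw} applies. By \cite[Theorem~13.40]{rw}, the graphical derivative of each subdifferential is the subdifferential of one half of the second subderivative. The first-order chain rule for CPLQ functions \cite[Exercise~10.22]{rw} now yields
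\begin{equation}\label{primal}
D\partial\ph(\ox,\ov)(u)=Su+B^*D\partial\theta\big(\Phi(\ox),\olm\big)(Bu).
\end{equation}

Denote the graphs of these two derivatives by $T_\ph$ and $T_\theta$. Both are finite unions of convex polyhedral cones. Consider the additive operations
\[
({\cal R}a)(u,w):=\int_{Su+B^*\omega=w}a(Bu,\omega)\,d\chi(\omega),\qquad a^\#(u,w):=a^\circ(w,-u).
\]
The values of $D\partial\theta(\Phi(\ox),\olm)$ are {\em convex} polyhedra, and so are their affine sections. Each nonempty section therefore has Euler characteristic $1$, and (\ref{primal}) reads $\one_{T_\ph}={\cal R}\one_{T_\theta}$. Thus (\ref{chain}) follows once we show that $({\cal R}a)^\#={\cal R}(a^\#)$.

By additivity it suffices to take $a=\one_C$ for a convex polyhedral cone $C$. Then ${\cal R}a$ is the characteristic function of the cone $\{(u',Su'+B^*\omega')|\;(Bu',\omega')\in C\}$. Since $S$ is symmetric, $({\cal R}a)^\#$ is the characteristic function of the set of $(u,w)$ with
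\[
\la w-Su,u'\ra-\la Bu,\omega'\ra\le0\quad\text{whenever }(Bu',\omega')\in C.
\]
By the Farkas lemma, this holds if and only if $w-Su=B^*\omega$ for some $\omega$ with $(\omega,-Bu)\in C^\circ$. The latter condition defines the set with characteristic function ${\cal R}(a^\#)$. This proves (i).

For (ii), apply (i) to $\theta(x_1,x_2):=\ph_1(x_1)+\ph_2(x_2)$ and $\Phi(x):=(x,x)$. The cone $T_\theta$ is the product of the two tangent cones, and the polar of a product of cones is the product of the polars. By (\ref{polar}), $H\theta$ is the product of $H\ph_1$ and $H\ph_2$, which gives (\ref{sum}). \h

With weights, the inclusion of Theorem~\ref{incl} has an exact counterpart. Let $\ph$ be CPLQ and $T:=\gph D\partial\ph(\ox,\ov)$. Then $\gph D_*\partial\ph(\ox,\ov)=T-T$. So $(u,w)$ lies in the graph of the strict derivative exactly when its set of {\em chords}
\[
\Sigma(u,w):=\{z\in T|\;z+(u,w)\in T\}
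\]
is nonempty. The cone $T$ is the subdifferential graph of the CPLQ function $\frac12d^2\ph(\ox|\ov)$. Let $e$ be the Moreau envelope of this function with $\tau=1$. Then (\ref{minty}) is a positively homogeneous piecewise linear homeomorphism $\sigma\colon\R^n\to T$. It identifies $\Sigma(u,w)$ with the zero set of
\[
\Psi_{u,w}(p):=\nabla e(p+u+w)-\nabla e(p)-w.
\]

\begin{Theorem}{\bf(weighted Hessian as a signed count of chords).}\label{chords} Let $\ph$ be CPLQ. If $\Sigma(u,w)$ is bounded, then $H\ph(\ox,\ov)(u,w)$ equals the Brouwer degree at zero of $\Psi_{u,w}$ on any sufficiently large ball. In particular, for $(u,w)$ outside a finite union of hyperplanes the set $\Sigma(u,w)$ is finite and
\[
H\ph(\ox,\ov)(u,w)=\sum_{\sigma(p)\in\Sigma(u,w)}\operatorname{sgn}\det\nabla\Psi_{u,w}(p).
\]
\end{Theorem}
{\bf Proof.} Write $\Psi:=\Psi_{u,w}$ and $d:=u+w$. As in the proof of Theorem~\ref{incl}, put
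\[
g(p):=\la(w,-u),\sigma(p)\ra,\qquad g_1(p):=\la w,p\ra-e(p+d)+e(p).
\]
Then $|g_1-g|\le\|d\|^2/2$ and $\nabla g_1=-\Psi$. The mapping $\Psi$ is bounded, Lipschitz continuous, and piecewise linear. It maps the complement of a large open cube onto a finite union of polyhedra not containing zero. Hence $\|\Psi\|\ge\gamma>0$ outside this cube. Mollifying $g_1$ and perturbing the result on a compact set, we obtain a smooth Morse function $\tilde g$ with $\|\nabla\tilde g+\Psi\|\le\gamma/2$ and $|\tilde g-g|\le c$ on $\R^n$, for some $c>0$.

The function $\tilde g$ has finitely many critical points and satisfies the Palais--Smale condition. Let $b>0$ exceed the absolute values of its critical values. By Morse theory \cite{pa}, $\R^n$ is homotopy equivalent to $\{\tilde g\ge b\}$ with one cell attached for each critical point, of dimension equal to its index for $-\tilde g$. Therefore
\[
1-\chi(\{\tilde g\ge b\})=\deg(-\nabla\tilde g)=\deg\Psi,
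\]
where $\chi$ is the homological Euler characteristic. Consider the inclusions
\[
\{g\ge b+3c\}\subset\{\tilde g\ge b+2c\}\subset\{g\ge b+c\}\subset\{\tilde g\ge b\}.
\]
The first set is a deformation retract of the third by homogeneity of $g$. The second is a deformation retract of the fourth since no critical value lies between the levels. So all these inclusions induce isomorphisms in homology. The third set is homotopy equivalent to $\{g=1\}$. Hence $\deg\Psi=1-\chi(\{g=1\})=H\ph(\ox,\ov)(u,w)$.

Finally, $(p,p')\mapsto\sigma(p')-\sigma(p)$ is linear on the cones of a finite subdivision of $\R^{2n}$. The images of the lower-dimensional cones, and of the cones on which this map is singular, lie in finitely many hyperplanes. For $(u,w)$ outside them, $\Psi$ has finitely many zeros and is affine and nonsingular near each one. This gives the last formula. \h

The weights also detect strong regularity. Only finitely many weight functions occur in the following test.

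\begin{Proposition}{\bf(strong regularity via weights).} Let $\ph$ be CPLQ with $\ov\in\partial\ph(\ox)$, let $f$ be ${\cal C}^1$-smooth around $\ox$, and put $A:=\nabla f(\ox)$. Then $f+\partial\ph$ is strongly regular around $(\ox,f(\ox)+\ov)$ if and only if $H\ph(x,v)(u,-A^*u)=0$ for all $u\ne0$ and all $(x,v)\in\gph\partial\ph$ near $(\ox,\ov)$.
\end{Proposition}
{\bf Proof.} By Theorem~\ref{transp} we may replace $f$ by $A$. Put $\pi(x',v'):=Ax'+v'$. Let $T$ be the tangent cone to $\gph\partial\ph$ at $(x,v)$, and let $\nu(y):=\chi(T\cap\pi^{-1}(y))$. If $\one_T=\sum n_j\one_{C_j}$ with convex polyhedral cones $C_j$, then $\nu=\sum n_j\one_{\pi(C_j)}$. So (\ref{polar}) gives
\[
\nu^\circ(-u)=H\ph(x,v)(u,-A^*u).
\]
The right-hand side is $1$ at $u=0$. Since $\nu^{\circ\circ}=\nu$, it vanishes for all $u\ne0$ if and only if $\nu\equiv1$.

Under strong regularity, $\pi$ maps each nearby tangent cone bijectively onto $\R^n$, so $\nu\equiv1$. Conversely, let $\nu\equiv1$ at all nearby points. The tangent cone $\bar T$ at $(\ox,\ov)$ is the union of the images under $\sigma$ of finitely many full-dimensional cones on which $\sigma$ is linear. The span of each image is $n$-dimensional, and it is the tangent cone to the graph at points arbitrarily close to $(\ox,\ov)$. Hence $\pi$ maps this span onto $\R^n$, and so is injective on it. The fibers of $\pi$ on $\bar T$ are therefore finite, and $\nu$ counts their points. Thus $\pi\colon\bar T\to\R^n$ is bijective. Its inverse is piecewise linear, hence Lipschitz continuous, which gives strong regularity. \h

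\section{Calculations in Particular Cases}

We first show that linear test functions suffice for polyhedral graphs.

\begin{Lemma}{\bf(pass normals to unions of polyhedra).}\label{poly} Let $\Omega$ be a finite union of convex polyhedra and let $\oz\in\Omega$. Let ${\cal T}$ be the finite family of cones that occur as $T(z;\Omega)$ in every neighborhood of $\oz$. Then $\xi\in N_1(\oz;\Omega)$ if and only if the set $T^+:=\{z\in T|\;\la\xi,z\ra>0\}$ is empty or disconnected for some $T\in{\cal T}$.
\end{Lemma}
{\bf Proof.} Since $\Omega$ is locally a translate of its tangent cone, $N_1(\oz;\Omega)$ is the union of the sets $\cl\widehat N_1(0;T)$ over $T\in{\cal T}$. Put $\ell:=\la\xi,\cdot\ra$. If $T^+$ is empty, then $0$ maximizes $\ell$ on $T$. If $T^+$ splits into two nonempty open parts, then both are unions of open rays, and $0$ is a pass of $\ell$. This proves the ``if'' part.

Now let every $T^+$ be nonempty and connected. Fix $T\in{\cal T}$ and write it as a finite union of convex polyhedral cones $C_j$. Call $C_j$ {\em good} if it contains a point $d_j$ with $\ell(d_j)>0$, and choose a polygonal path $\Gamma\subset T^+$ through all the $d_j$. Every $y\in T$ with $\ell(y)\ge0$ lies in a good cone. Otherwise $y$ would locally maximize $\ell$ on $T$, and the cone $T(y;T)\in{\cal T}$ would have empty positive part.

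By Hoffman's error bound there is $c>0$ with $\dist(y;C_j\cap\{\ell\ge0\})\le c\max\{-\ell(y),0\}$ for all $j$ and $y\in C_j$. Choose $\ve\in(0,1/c)$ with $\ell>2\ve\|\cdot\|$ on $\Gamma$. Let $h$ be ${\cal C}^1$ with $h(0)=0$ and $\|\nabla h(0)-\xi\|<\ve$. Let $U$ be any ball around $0$ on which $\|\nabla h-\xi\|\le\ve$, and fix $s>0$ with $s\Gamma\subset U$. Then $h>0$ on $s\Gamma$, so $0$ is not a local maximizer.

Take a point $y\in C_j$ close to $0$ with $h(y)>0$, and let $y'$ be its projection onto $C_j\cap\{\ell\ge0\}$. Then $\|y'\|\le\|y\|$, and $h$ does not decrease along the segment from $y$ to $y'$ because $\ve c<1$. The point $y'$ lies in a good cone $C_i$. If $\|y\|$ is small enough, then $\ell(sd_i-y')>\ve\|sd_i-y'\|$, so $h$ increases along the segment from $y'$ to $sd_i$. Thus all such points $y$ are joined to $s\Gamma$ within $U\cap T\cap\{h>0\}$, and $0$ is not a pass. Hence $\xi\notin\cl\widehat N_1(0;T)$. \h

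Consider now a convex piecewise linear function
\begin{equation}\label{cpwl}
\ph(x)=\max_{1\le i\le l}\big\{\la a_i,x\ra-\alpha_i\big\}+\delta\big(x;\{x'|\;\la d_i,x'\ra\le\beta_i,\ 1\le i\le m\}\big)
\end{equation}
and a pair $(\ox,\ov)\in\gph\partial\ph$. Let $K(x)$ and $I(x)$ be the sets of active indices at $x$ in the maximum and in the constraints. Following \cite{ms}, let ${\cal A}$ be the family of quadruples with $P_1\subset Q_1\subset K(\ox)$ and $P_2\subset Q_2\subset I(\ox)$ such that $(Q_1,Q_2)=(K(x),I(x))$ for some $x\in\dom\ph$ and $\ov\in\co\{a_i|\;i\in P_1\}+\cone\{d_i|\;i\in P_2\}$. To each quadruple we associate
\begin{gather*}
{\cal E}:=\{a_i-a_j|\;i\in Q_1,\ j\in P_1\}\cup\{d_i|\;i\in Q_2\}\cup\{-d_i|\;i\in P_2\},\\
{\cal F}:=\cone{\cal E},\qquad{\cal G}:={\cal F}^\circ,
\end{gather*}
where $\cone$ denotes the convex conic hull.

\begin{Theorem}{\bf(calculation for convex piecewise linear functions via their initial data).}\label{explicit} For $\ph$ in {\rm(\ref{cpwl})} we have $w\in\partial_1^2\ph(\ox,\ov)(u)$ if and only if one of the following holds for some quadruple in ${\cal A}$:

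{\bf(a)} $w\in{\cal F}$ and $-u\in{\cal G}$.

{\bf(b)} $w\notin{\cal F}$, $-u\notin{\cal G}$, and $w\in{\cal F}+\R c$ for every $c\in{\cal E}$ with $\la c,u\ra<0$.
\end{Theorem}
{\bf Proof.} By \cite[Lemma~4.1 and the proof of Theorem~5.1]{ms}, the cones ${\cal G}$ are exactly the critical cones $N(v;\partial\ph(x))$ that occur in every neighborhood of $(\ox,\ov)$. The corresponding tangent cones to $\gph\partial\ph$ are $T=\gph N(\cdot;{\cal G})$; see \cite[Proposition~13.9 and Theorem~13.40]{rw}. We apply Lemma~\ref{poly} with $\xi=(w,-u)$.

The set $T^+$ is the union of its open subsets $T_1$, where $\la w,x\ra>0$, and $T_2$, where $\la u,v\ra<0$. The path $(x,tv)$, $0\le t\le1$, joins a point of $T_1$ within $T_1$ to the convex set $\{x\in{\cal G}|\;\la w,x\ra>0\}\times\{0\}$. So $T_1$ is connected, and it is empty exactly when $w\in{\cal F}$. Likewise $T_2$ is connected, and it is empty exactly when $-u\in{\cal G}$.

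Hence $T^+$ is empty exactly in case (a). It is disconnected exactly when $T_1$ and $T_2$ are nonempty and disjoint. The cone $N(x;{\cal G})$ is generated by the vectors $c\in{\cal E}$ with $\la c,x\ra=0$. So disjointness means that $w\in({\cal G}\cap c^\perp)^\circ={\cal F}+\R c$ whenever $c\in{\cal E}$ and $\la c,u\ra<0$. This is case (b). \h

Case (a) alone is the formula for $\partial^2\ph$ in \cite[Theorem~5.1]{ms}. We finish with four examples.

\begin{Example}{\bf(both inclusions in Theorem~\ref{incl} may be strict).} {\rm Let $\ph=\delta(\cdot;\R^n_-)$ with $n\ge2$ and $(\ox,\ov)=(0,0)$. The graph of $D_*\partial\ph$ consists of the pairs $(u,w)$ with $u_iw_i\ge0$ for all $i$. The cones ${\cal G}$ are the products of copies of $\{0\}$, $\R_-$, and $\R$. By Theorem~\ref{explicit}, such a pair belongs to the graph of $\partial_1^2\ph$ exactly when at most one index has $u_i<0$ and $w_i<0$. It belongs to the graph of $\partial^2\ph$ exactly when there is no such index.}
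\end{Example}

\begin{Example}{\bf(passes are needed in the criterion).}\label{three} {\rm Let $\ph(x)=\frac12\|x\|_\infty^2$ on $\R^2$, $A=-\frac34I$, and $\pi(x,v):=Ax+v$. The graph of $\partial\ph$ is a cycle of eight planar cones. The consecutive generators $((1,-1),(1,0))$, $((1,1),(1,0))$, $((1,1),(0,1))$ are mapped by $4\pi$ to $(1,3)$, $(1,-3)$, $(-3,1)$. These two steps both turn clockwise, by $270^\circ$ in total, and the other cones are obtained by quarter-turn symmetry. So $\pi$ is an open mapping of the graph onto $\R^2$, and it is three-to-one away from the origin.

By openness no vector $\pi^*u$ with $u\ne0$ is a prenormal to this polyhedral graph at any point. Hence $A+\partial\ph$ is metrically regular around $(0,0)$, but it is not strongly regular. The preimage of each open half-plane bounded by a line through $0$ has three components. For every $u\ne0$ we get
\[
\tfrac34u\in\partial_1^2\ph(0,0)(u)\setminus\partial^2\ph(0,0)(u),\qquad H\ph(0,0)(u,\tfrac34u)=-2.
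\]}
\end{Example}

\begin{Example}{\bf(uniqueness alone does not survive transposition).} {\rm Let $\ph(x)=x_1^3x_2$ and $Ax=(x_2,0)$. Then $Ax+\nabla\ph(x)=((1+3x_1^2)x_2,\,x_1^3)$ is a homeomorphism of $\R^2$. However, $A^*x+\nabla\ph(x)=(3x_1^2x_2,\,x_1+x_1^3)$ vanishes on the whole $x_2$-axis. So Lipschitz continuity of the inverse cannot be replaced by continuity in the equivalence (i)$\Leftrightarrow$(iv) of Theorem~\ref{transp}.}
\end{Example}

\begin{Example}{\bf(cancellation in the sum rule).}\label{cancel} {\rm Let $\ph_1(x)=\frac12\max\{x,0\}^2$ and $\ph_2(x)=\frac12\min\{x,0\}^2$ on $\R$, so that $\ph_1+\ph_2=\frac12x^2$. At the origin and for $u=1$,
\[
\partial^2\ph_1(0,0)(1)+\partial^2\ph_2(0,0)(1)=[0,1]+\{0,1\}=[0,2],
\]
whereas the Hessian of the sum gives $\{1\}$. The weights are $H\ph_1(0,0)(1,\cdot)=\one_{[0,1]}$ and $H\ph_2(0,0)(1,\cdot)=\one_{\{0\}}+\one_{\{1\}}-\one_{[0,1]}$. The right-hand side of (\ref{sum}) is therefore $\one_{[0,1]}+\one_{[1,2]}-\one_{[0,2]}=\one_{\{1\}}$.}
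\end{Example}

\end{document}
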